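# Taking Turns Beats Monotone Confidence in Trust-Based Consensus on Balanced Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the resilient consensus protocol of Ballotta, Vékássy, Gil, and Yemini, a confidence parameter anchors robots to their initial states while they learn whom to trust. Its proper tuning depends on the unknown margin $\theta$ of the trust observations. We ask how well robots can tune it from their own trust observations alone. A rule has overhead $R$ if, for every $\theta$, the deviation stays below $\varepsilon$ after $R/\theta^2$ steps with probability $1-\varepsilon$. Every rule whose confidence grows with the accumulated evidence has overhead $\Omega(\varepsilon^{-1/2})$, already with three robots. An offline schedule matches this up to a logarithm. In contrast, a nonmonotone rule in which robots take turns anchoring has the optimal overhead $\Theta(\log(1/\varepsilon))$. It requires a balanced legitimate network, such as an undirected one, and a known bound on the ratio between the robots' margins. Its constant depends on that bound and on the team size. Without a bound on the ratio, every local rule has overhead $\Omega(\varepsilon^{-1/2})$.

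## I. Introduction

Robot teams use consensus to agree on quantities such as the speed of a platoon, and one malicious transmitter can corrupt the result. Physical features of the received signals indicate which transmitters are legitimate, but this evidence is noisy. Ballotta, Vékássy, Gil, and Yemini [1] protect the learning period with a parameter $\lambda_t$ that pulls each robot toward its initial state. Releasing the pull too early admits the attack, and releasing it too late wastes time.

The right moment depends on trust statistics that the designer rarely knows. Paper [1] leaves decentralized online tuning open and identifies two obstacles. Unequal parameters bias the consensus even without attacks, and parameters that react to received data can be influenced by the attacker. We study how far tuning can go when each robot uses only its own trust observations.

### A. Related work

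Filtering methods such as W-MSR need dense networks [2]. Physical trust observations [3] remove this requirement. Yemini et al. [4] collect observations during a common window before starting consensus. If the margin $\theta$ is known, a suitable window gives accuracy $\varepsilon$ in $O(\theta^{-2}\log(1/\varepsilon))$ steps on a fixed network. Paper [1] replaces the window by a vanishing Friedkin–Johnsen anchor [5], building on [6]. Paper [7] shows that robot-specific anchors can miss the nominal value.

Other algorithms remove the effect of attacks exactly, using running sums [8] or gradient tracking and shared trust opinions [9]. They exchange additional variables, and our lower bounds do not apply to them. We keep the update and the messages of [1].

Our construction needs a fair order of turns. Cancelling the advantage of a turn by repeating a block with relabeled players is the Prouhet–Thue–Morse idea. It is used for duels in [10] and for many players in [11]; see [12] for fairer two-player sequences. Fairness for every subset of players also appears in the theory of permutation-fair dice [13]. To make fairness exact in finitely many turns, we combine symmetrization with an open-mapping argument, following Sussmann's approach to local controllability [14]. Our lower bound for monotone rules borrows an idea from reproducible learning [15]: estimates made from independent samples must disagree at some intermediate parameter value.

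### B. Contribution

Table I summarizes the results. To our knowledge, they are the first bounds for tuning the protocol of [1] locally to unknown trust statistics.

**Table I.** Overhead for fixed team size. The ratio between local margins is at most $\kappa$.

| Rule | Setting | Overhead | Result |
|---|---|---|---|
| Offline schedule | strongly connected | $O(\varepsilon^{-1/2}\log\frac1\varepsilon)$ | Prop. 5 |
| Any monotone local rule | undirected, $\kappa=1$ | $\Omega(\varepsilon^{-1/2})$ | Cor. 1 |
| Turn-taking | balanced, fixed known $\kappa$ | $O(\log\frac1\varepsilon)$ | Thm. 1 |
| Any local rule | undirected, $\kappa=1$ | $\Omega(\log\frac1\varepsilon)$ | Prop. 4 |
| Any local rule | undirected, $\kappa\ge2$ | $\Omega(\min\{\kappa^2,\varepsilon^{-1/2}\})$ | Cor. 1 |

Two legitimate robots show the idea. Robot 2 holds its initial state until robot 1 has joined it, and then releases its anchor. Later, robot 1 returns to its own initial state for one step. The pair ends at the exact average. Only the order of these events matters, so each robot can time its part with a crude private estimate of $\theta$. The difficulty is to find one finite order that works for every balanced network and every set of legitimate robots.

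*Organization.* Section II states the problem, Section III presents the rule, and Section IV gives the bounds. Section V discusses limitations and Section VI concludes.

## II. System Setup and Objective

*Multi-robot system.* The robots have labels $1,\dots,N$ and communicate over a fixed directed graph. Robot $i$ has in-neighbors $\mathcal N_i\not\ni i$ and a scalar state $x_t^i$.

*Attack model.* The robots form a legitimate set $\mathcal L$, with $|\mathcal L|\ge2$, and a malicious set $\mathcal M$. Both are unknown. Initial states and malicious messages are bounded, and we rescale them to $[-1,1]$. Malicious messages are otherwise arbitrary.

*Consensus task.* Let $d_i=|\mathcal N_i\cap\mathcal L|$. The nominal matrix $W$, indexed by $\mathcal L$, has $W_{ij}=1/(d_i+1)$ for $j\in(\mathcal N_i\cap\mathcal L)\cup\{i\}$ and zeros elsewhere.

**Assumption 1 (Connectivity).** The graph induced by $\mathcal L$ is strongly connected.

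Then $W^t\to\mathbf 1v^\top$ for a probability vector $v$. The target is $x^*=v^\top x_0$, where $x_t$ stacks the legitimate states.

*Trust observations.* At each time $t\ge0$, robot $i\in\mathcal L$ observes $\alpha_{ij}(t)\in[0,1]$ for each $j\in\mathcal N_i$.

**Assumption 2 (Informative observations).** The observations are independent, and identically distributed on each link. The number $\mu_{ij}=\mathbb E[\alpha_{ij}(t)]-\frac12$ is positive for $j\in\mathcal L$ and negative for $j\in\mathcal M$.

The *local margin* is $\theta_i=\min_{j\in\mathcal N_i}|\mu_{ij}|$, and the *margin* is $\theta=\min_{i\in\mathcal L}\theta_i\le\frac12$. As in [1], [4], define
$$\beta_{ij}(t)=\sum_{s=0}^t\Big(\alpha_{ij}(s)-\frac12\Big),\qquad \mathcal N_i(t)=\{j\in\mathcal N_i:\beta_{ij}(t)\ge0\}.$$
The legitimate robots run the protocol of [1] with individual parameters $\lambda_t^i\in[0,1]$:
$$x_{t+1}^i=\lambda_t^ix_0^i+\frac{1-\lambda_t^i}{|\mathcal N_i(t)|+1}\sum_{j\in\mathcal N_i(t)\cup\{i\}}x_t^j. \tag{RES}$$

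**Definition 1 (Local and monotone rules).** A rule is *local* if $\lambda_t^i$ is a function of $t$, $i$, robot $i$'s trust observations up to time $t$, and a shared random seed independent of all observations. It is *monotone* if it uses the observations only through the numbers $|\beta_{ij}(s)|$, $s\le t$, and $\lambda_t^i$ is nonincreasing in each of them.

Every offline schedule is monotone in this sense, whatever its dependence on $t$ and $i$. So is the schedule $ce^{-\gamma t}$ of [1] with the local estimate $\gamma=2\min_j(\beta_{ij}(t)/(t+1))^2$. Another example is a private window that ends when $\min_j|\beta_{ij}(t)|$ first exceeds a threshold.

*Objective.* Let $\tilde x_t$ be the supremum of $\max_{i\in\mathcal L}|x_t^i-x^*|$ over all initial states and malicious messages. It is a function of the observations and the seed. Fix a target accuracy $0<\varepsilon\le1/8$, on which the rule may depend.

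**Definition 2 (Settling time and overhead).** The settling time is
$$T_\varepsilon=\inf\Big\{T\in\mathbb N\cup\{0\}:\ \mathbb P\Big[\sup_{t\ge T}\tilde x_t>\varepsilon\Big]\le\varepsilon\Big\}.$$
A rule has *overhead* $R\ge1$ on a family of instances if $T_\varepsilon\le R/\theta^2$ on each of them.

Our construction uses two further assumptions.

**Assumption 3 (Balanced network).** Each legitimate robot has as many legitimate out-neighbors as legitimate in-neighbors.

This gives $v_i=(d_i+1)/Z$, where $Z=\sum_{i\in\mathcal L}(d_i+1)\le N^2$.

**Assumption 4 (Comparable margins).** For a known $\kappa\ge1$, it holds that $\theta_i\le\kappa\theta$ for all $i\in\mathcal L$.

In [1], $\mu_{ij}$ equals $E_{\mathcal L}$ on legitimate links and $E_{\mathcal M}$ on malicious ones, so any $\kappa\ge\max\{1,E_{\mathcal L}/|E_{\mathcal M}|\}$ works. In the platoon experiment of [1], every legitimate vehicle has neighbors of both kinds, so $\kappa=1$.

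## III. Resilient Consensus Protocol

The rule consists of a program that fixes the order of turns and a local clock that triggers them.

### A. Anchoring One at a Time: Fair Programs

Suppose that all links are classified correctly and all legitimate states equal $\omega$. Let robot $i$ alone anchor for one step, with $\lambda^i=u/(d_i+1)$. Under Assumption 3, the team then converges to
$$\omega+\frac uZ(x_0^i-\omega). \tag{1}$$
The factor $1/Z$ is unknown, but it is the same for every robot.

Give robot $i$ the *tokens* $(i,1),\dots,(i,N)$, and order all $N^2$ tokens lexicographically. Token $(i,r)$ is *active* if $i\in\mathcal L$ and $r\le d_i+1$. There are $Z$ active tokens, and $x^*$ is the uniform average of their owners' initial states.

**Definition 3 (Fair program).** A *program* of length $K$ is a list of *pulses* $(k_1,u_1),\dots,(k_K,u_K)$, with tokens $k_q$ and amplitudes $u_q\in[0,1]$. Write $\delta_k$ for the unit vector of token $k$. For a nonempty set $S$ of tokens, let $p_0^S=\delta_{\max S}$ and
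$$p_q^S=p_{q-1}^S+\mathbb 1[k_q\in S]\,\frac{u_q}{|S|}\big(\delta_{k_q}-p_{q-1}^S\big). \tag{2}$$
The program is *$\epsilon$-fair* if $\|p_K^S-\mathbf 1_S/|S|\|_1\le\epsilon$ for every such $S$.

**Proposition 1 (Fair programs exist).** Let there be $n\ge2$ tokens.

(a) There is a finite $0$-fair program.

(b) For every integer $m\ge1$ and $\epsilon\in(0,1)$, there is an $\epsilon$-fair program of length at most $n^{m^2}\lceil(8/\epsilon)^{1/m}\ln(4/\epsilon)\rceil$.

*Proof.* See Appendix A. ∎

### B. Evidence as a Clock: The Confidence Parameters

Fix an $(\varepsilon/2)$-fair program of length $K$ on the $N^2$ tokens. Set
$$J=N+K,\qquad \Delta=\Big\lceil2N^4\ln\frac{2NJ}{\varepsilon}\Big\rceil,\qquad h^2=2J^2\ln\frac{2N^2}{\varepsilon}+J\Delta.$$
With $\phi=e^{1/J}$, define the thresholds $h_q=h(\kappa\phi^4)^{q+1}$ for $q=0,\dots,J$. Robot $i$ computes its normalized evidence
$$z_i(t)=\frac{\min_{j\in\mathcal N_i}|\beta_{ij}(t)|}{\sqrt{t+1}}.$$
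It also keeps a counter $\ell_i\in\{0,\dots,J\}$, initially zero. At time $t$, it resets the counter to zero if $z_i(t)<h_0$. If instead $\ell_i<J$ and $z_i(t)\ge h_{\ell_i+1}$, it adds one to the counter. It then acts as follows.

1. **Hold.** If $\ell_i<i$, set $\lambda_t^i=1$.
2. **Pulse.** If the counter has just moved to $N+q$ with $q\ge1$, and $k_q=(i,r)$ with $r\le|\mathcal N_i(t)|+1$, set $\lambda_t^i=u_q/(|\mathcal N_i(t)|+1)$.
3. **Average.** Otherwise, set $\lambda_t^i=0$.

We call this the *turn-taking rule*. It is local and deterministic, and its design uses only $N$, $\kappa$, and $\varepsilon$. It is not monotone, because more evidence can trigger a pulse.

## IV. Analysis

### A. Convergence to Consensus

The rule keeps the convergence guarantee of [1], even if Assumptions 3 and 4 fail.

**Proposition 2 (Turn-taking reaches a consensus).** Under Assumptions 1 and 2, the legitimate states almost surely converge to a common value.

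*Proof.* By the strong law of large numbers, every link is eventually classified correctly and $z_i(t)\to\infty$. Hence every counter eventually stays at $J$. From then on, $x_{t+1}=Wx_t$. ∎

### B. Settling Time of Turn-Taking

**Proposition 3 (From program length to overhead).** Under Assumptions 1–4, the turn-taking rule has overhead $e^{13}\kappa^{2J+2}h^2$.

*Proof.* See Appendix B. ∎

Combining this with Proposition 1 gives the first main result.

**Theorem 1 (Local tuning with logarithmic overhead).** Consider all instances with $N$ robots that satisfy Assumptions 1–4.

(a) A turn-taking rule has overhead $C(N,\kappa)\ln(1/\varepsilon)$, where $C(N,\kappa)$ depends only on $N$ and $\kappa$.

(b) If $\kappa=1$, then for every $\nu>0$ a turn-taking rule has overhead $CN^C\varepsilon^{-\nu}$, where $C$ depends only on $\nu$.

*Proof.* For (a), use a $0$-fair program. Then $J$ depends only on $N$, so $h^2=O_N(\ln(1/\varepsilon))$. For (b), use Proposition 1(b) with $n=N^2$, $\epsilon=\varepsilon/2$, and an integer $m>2/\nu$. Then $h^2=O_m\big(N^{4m^2+2}\varepsilon^{-2/m}\ln^3(N/\varepsilon)\big)$. In both cases, apply Proposition 3. ∎

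The dependence on $\theta$ and $\varepsilon$ in part (a) is optimal, even for a designer who knows $\theta$. This follows from a standard testing argument; see [16] for a related bound.

**Proposition 4 (The logarithm is necessary).** For each $\theta\in(0,\frac14]$, there are two three-robot instances with margin $\theta$ that satisfy Assumptions 1–4 with $\kappa=1$ and have the following property. Every local rule has $T_\varepsilon\ge\ln(1/(4\varepsilon))/(43\theta^2)$ on at least one of them.

*Proof.* See Appendix D. ∎

### C. Limits of Local Tuning

Let $\mathcal L=\{1,2\}$ and $\mathcal M=\{3\}$. Robots 1 and 2 hear each other, with $\alpha_{12}\equiv\alpha_{21}\equiv1$. Observations about robot 3 are $\mathrm{Bernoulli}(\frac12-\theta)$, where $\theta\in(0,\frac14]$. We consider two networks.

- In **network A**, both legitimate robots hear robot 3. Assumptions 1–4 hold with $\kappa=1$.
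- In **network B**, only robot 1 hears robot 3. Assumptions 1–4 hold whenever $\kappa\ge1/(2\theta)$.

Write $T_\varepsilon(\theta)$ for the settling time at margin $\theta$. The next result holds even for rules tailored to these networks.

**Theorem 2 (Settling early at one margin forces settling late at another).** Consider a monotone rule on network A, or any local rule on network B. Let $T_1\ge0$ and $T$ be integers with $T_1+2\le T\le10^{-5}/\varepsilon$, and set $\theta_0=1/(3\sqrt{T_1+2})$. If $T_\varepsilon(\frac14)\le T_1$, then
$$T_\varepsilon(\theta)>T\quad\text{for some }\theta\in[\theta_0,\tfrac14].$$

*Proof.* See Appendix C. ∎

For example, suppose that a monotone rule settles on network A in $O(\log(1/\varepsilon))$ steps at margin $\frac14$. Then it needs $\Omega(1/\varepsilon)$ steps at some margin where turn-taking needs only $O(\log^2(1/\varepsilon))$.

**Corollary 1 (Lower bounds on the overhead).** Let $c_0=2\cdot10^{-4}$.

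(a) A monotone rule with overhead $R$ on network A for $0<\theta\le\frac14$ has $R\ge c_0\varepsilon^{-1/2}$.

(b) Let $\kappa\ge2$. A local rule with overhead $R$ on network B for $\frac1{2\kappa}\le\theta\le\frac14$ has $R\ge\min\{\kappa^2/41,\ c_0\varepsilon^{-1/2}\}$.

*Proof.* Take $T_1=\lfloor16R\rfloor$ and $T=\lfloor162R^2\rfloor\ge T_1+2$. Then $\theta_0^{-2}\le162R$. In (b) we may assume $R<\kappa^2/41$, so $\theta_0>1/(2\kappa)$. In both cases, $T_\varepsilon(\frac14)\le T_1$ and $T_\varepsilon(\theta)\le T$ throughout $[\theta_0,\frac14]$. Theorem 2 forces $162R^2>10^{-5}/\varepsilon$. ∎

The exponent $1/2$ is sharp, and it is reached with no online tuning.

**Proposition 5 (An offline benchmark).** One common offline schedule has overhead $O_N(\varepsilon^{-1/2}\ln(1/\varepsilon))$ on all instances with $N$ robots that satisfy Assumptions 1 and 2.

*Proof.* See Appendix D. ∎

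Thus, on network A, monotone tuning improves the worst-case overhead by at most a logarithmic factor, although both robots can estimate $\theta$ consistently.

## V. Current Limitations and Outlook

The constant $C(N,\kappa)$ obtained here is enormous. Theorem 1(a) identifies the optimal dependence on accuracy and margin, but it does not give a design ready for deployment. Theorem 1(b) is polynomial in $N$, at the cost of a small power of $1/\varepsilon$. We do not know whether overhead polynomial in both $N$ and $\log(1/\varepsilon)$ is possible.

The accuracy $\varepsilon$ is fixed in advance, and we do not claim exact convergence to $x^*$. The lower bounds are worst-case in $\theta$, so a monotone rule may still perform well at most margins. Finally, the construction relies on balance through (1). The optimal overhead on general directed networks with comparable margins remains open.

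## VI. Conclusions

On balanced networks with comparable margins, robots can tune the confidence parameters of [1] without knowing $\theta$ and without sending additional messages. For fixed $N$ and $\kappa$, they settle within a constant factor of the best worst-case time available when $\theta$ is known. No rule in which confidence only grows with evidence can do so.

## Appendix A: Proof of Proposition 1

For a nonempty set $S$, put $a_S=1/|S|$ and $\bar\delta_k^S=\delta_k-a_S\mathbf 1_S$. Let $V_S$ be the space of zero-sum vectors in $\mathbb R^S$, and let $V=\bigoplus_SV_S$. By (2), a pulse $(k,u)$ with $k\in S$ maps the error $y=p^S-a_S\mathbf 1_S$ to
$$(1-a_Su)y+a_Su\,\bar\delta_k^S.$$
Hence a program $\Pi$ acts on $V$ as $y\mapsto\rho(\Pi)y+b(\Pi)$, where $\rho(\Pi)$ multiplies each block $V_S$ by a scalar $\rho^S(\Pi)$. Both $\rho$ and $b$ are polynomial in the amplitudes. If $\Pi'$ is run after $\Pi$, then
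$$b(\Pi\Pi')=\rho(\Pi')b(\Pi)+b(\Pi'). \tag{A.1}$$

Permutations $\pi$ of the tokens act on programs and on $V$ by relabeling, and $b(\pi\Pi)=\pi b(\Pi)$. Moreover,
$$\sum_\pi\pi y=0\qquad\text{for all }y\in V, \tag{A.2}$$
because each block of this sum has equal entries that add up to zero.

Let $\tau\Pi$ denote $\Pi$ with all amplitudes multiplied by $\tau>0$. Say that $\Pi$ has *order $m$* if $b(\tau\Pi)=O(\tau^{m+1})$ as $\tau\to0$. Every program has order $0$.

### Exact fairness

*Step 1: a program at which $b$ has full rank.* Choose $u_1,\dots,u_n\in(0,1)$ so that the numbers $\gamma_S=\prod_{k\in S}(1-a_Su_k)$ are pairwise distinct. This is possible because they are distinct polynomials in $u$.

A *round* plays $(1,u_1),\dots,(n,u_n)$. Immediately before and after each of these pulses, insert a pulse of amplitude zero for every token. Repeat the round $2^n$ times.

Fix $j\ne k$ and an occurrence of $(j,u_j)$ that is followed by $r$ complete rounds. Differentiate $b^S$ with respect to the amplitude of the zero pulse of $k$ just before it. Subtract the derivative for the zero pulse of $k$ just after it. The difference is zero unless $j,k\in S$.

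If $j,k\in S$, let $y$ be the value of $b^S$ for the preceding pulses, and let $\bar\rho$ be the value of $\rho^S$ for the following ones. The difference is
$$\bar\rho a_S\Big[(1-a_Su_j)(\bar\delta_k^S-y)-\big(\bar\delta_k^S-(1-a_Su_j)y-a_Su_j\bar\delta_j^S\big)\Big]=\bar\rho\,a_S^2u_j(\delta_j-\delta_k),$$
where
$$\bar\rho=\gamma_S^{\,r}\prod_{l\in S,\ l>j}(1-a_Su_l)>0.$$
Let $r$ range over $0,\dots,2^n-1$. Since the $\gamma_S$ are distinct, Lagrange interpolation gives a linear combination of these differences that equals $\delta_j-\delta_k$ in any chosen block $S\supseteq\{j,k\}$ and vanishes in all others. Such vectors span $V$, so the differential of $b$ is onto.

Surjectivity is an open condition. Making the zero amplitudes slightly positive therefore gives a program $\Pi_0$, with amplitudes in $(0,1)$, at which the differential is still onto.

*Step 2: raising the order.* Suppose that $\Pi$ has order $m-1$, so $b(\tau\Pi)=\tau^my+O(\tau^{m+1})$ for some $y\in V$. Concatenate all relabelings $\pi\Pi$, starting with $\Pi$ itself. Since $\rho(\tau\pi\Pi)=I+O(\tau)$, (A.1) and (A.2) show that the result has order $m$. Thus, for every $m$, some extension $\Pi_0\Pi'$ with amplitudes in $(0,1)$ has order $m$.

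*Step 3: removing the remaining bias.* Select $\dim V$ amplitudes of $\Pi_0$ with respect to which the Jacobian of $b$ is invertible. Let $F_\tau(\xi)$ be the change in $b(\tau\Pi_0)$ when the vector $\xi$ is added to these amplitudes. Write
$$F_\tau(\xi)=A(\tau)\xi+E_\tau(\xi),\qquad A(\tau)=DF_\tau(0).$$
Since $F$ is polynomial, $\|DE_\tau(\xi)\|\le C\|\xi\|$ for $\tau\le1$ and $\|\xi\|\le1$. The polynomial $\det A(\tau)$ is nonzero at $\tau=1$. Hence there is an integer $p\ge1$ such that $\|A(\tau)^{-1}\|\le\tau^{-p}$ for all small $\tau>0$.

For small $\tau$, consider the ball $\|\xi\|\le\tau^{p+1}$. On it, all amplitudes stay in $(0,1)$ and $\|A(\tau)^{-1}DE_\tau\|\le\frac12$, so $DF_\tau$ is invertible. If $\|y\|\le\tau^{2p+2}$, the map
$$\xi\mapsto A(\tau)^{-1}\big(y-E_\tau(\xi)\big)$$
is a contraction of this ball into itself. Its fixed point solves $F_\tau(\xi)=y$.

Choose $\Pi'$ in Step 2 with $m=2p+2$. Let $\Pi(\xi)$ be $\tau(\Pi_0\Pi')$ with the selected amplitudes shifted by $\xi$. By (A.1),
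$$b(\Pi(\xi))=b\big(\tau(\Pi_0\Pi')\big)+\rho(\tau\Pi')F_\tau(\xi).$$
The first term is $O(\tau^{2p+3})$, and $\rho(\tau\Pi')\to I$. So, for a small fixed $\tau$, there is $\xi^*$ with $b(\Pi(\xi^*))=0$ at which the Jacobian in $\xi$ is invertible.

*Step 4: removing the initial error.* By the implicit function theorem, for every sufficiently small $y\in V$ there is $\xi$ near $\xi^*$ with
$$\rho(\Pi(\xi))y+b(\Pi(\xi))=0.$$
Every token has a positive amplitude in $\Pi(\xi^*)$, so $0<\rho^S(\Pi(\xi^*))<1$ for all $S$. Repeating $\Pi(\xi^*)$ therefore makes the initial error $(\bar\delta^S_{\max S})_S$ as small as needed. One final program $\Pi(\xi)$ sends it to zero in all blocks at once. This proves (a).

### Approximate fairness

Expanding the products gives
$$b^S(\Pi)=\sum_{j\ge1}(-1)^{j-1}a_S^{\,j}\sum_{\substack{q_1<\dots<q_j\\ k_{q_1},\dots,k_{q_j}\in S}}u_{q_1}\cdots u_{q_j}\,\bar\delta^S_{k_{q_1}}. \tag{A.3}$$
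Group the terms by the tuple $(k_{q_1},\dots,k_{q_j})$. This shows that the degree-$j$ part of $b$ lies in a subspace of $V$ that has dimension at most $n^j$ and does not depend on $\Pi$.

Playing each token once with amplitude one gives a program of order $1$. Suppose that $\Pi$ has order $j-1$ and degree-$j$ part $y$. By (A.2) and Carathéodory's theorem, some convex combination $\sum_rc_r\pi_ry$ with at most $n^j+1$ terms is zero. The concatenation of the programs $c_r^{1/j}\pi_r\Pi$ then has order $j$. We obtain a program of order $m$ and length at most
$$n\prod_{j=2}^m(n^j+1)\le n^{(m^2+3m-2)/2}\le n^{m^2}.$$

Its linear part vanishes, so all tokens have the same positive total amplitude. Rescale this total to $\sigma=(\epsilon/8)^{1/m}$. For every $S$, we then have $\rho^S\le e^{-\sigma}$ and, by (A.3),
$$\|b^S\|_1\le2\sum_{j>m}\frac{\sigma^j}{j!}\le2\sigma^{m+1}.$$
After $r=\lceil\sigma^{-1}\ln(4/\epsilon)\rceil$ repetitions, the error is at most
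$$2e^{-r\sigma}+\frac{2\sigma^{m+1}}{1-e^{-\sigma}}\le\frac\epsilon2+4\sigma^m=\epsilon.$$
This proves (b). ∎

## Appendix B: Proof of Proposition 3

We first record two standard mixing estimates. Put $\zeta=\varepsilon/(2J)$.

**Lemma 1 (Mixing).** Let Assumptions 1 and 3 hold, and let $t\ge\Delta$. Then $\|W^t-\mathbf 1v^\top\|_\infty\le\zeta$. Also $\|Q^t\|_\infty\le\zeta$, where $Q$ is $W$ with one robot's row and column deleted.

*Proof.* Every link has $v_iW_{ij}=1/Z$, and $W_{ii}\ge1/N$. For any vector $y$,
$$\operatorname{Var}_v(y)-\operatorname{Var}_v(Wy)\ge\sum_{i\ne j}v_iW_{ii}W_{ij}(y_i-y_j)^2\ge\frac{(\max y-\min y)^2}{N^2Z}\ge\frac{\operatorname{Var}_v(y)}{N^4}.$$
The middle step is Cauchy–Schwarz along a path between the extremes of $y$. Since $v_i\ge N^{-2}$, it follows that $\|W^t-\mathbf 1v^\top\|_\infty\le Ne^{-t/(2N^4)}\le\zeta$.

The Markov chain $W$ has mean return time $1/v_i$ at $i$. So, if $W_{ij}>0$, the mean hitting time of $i$ from $j$ is at most $1/(v_iW_{ij})=Z$. Summing along a path bounds every mean hitting time by $N^3$. Markov's inequality gives $\|Q^t\|_\infty\le2^{-\lfloor t/(2N^3)\rfloor}\le Ne^{-t/(2N^4)}$. ∎

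*The good event.* Hoeffding's lemma makes $\exp\big(\pm4y(\beta_{ij}(t)-(t+1)\mu_{ij})-2y^2(t+1)\big)$ a supermartingale. Ville's inequality then gives, for $y,n_0>0$,
$$\mathbb P\big[\exists t:\ t+1\ge n_0,\ |\beta_{ij}(t)-(t+1)\mu_{ij}|\ge y(t+1)\big]\le2e^{-2y^2n_0}. \tag{B.1}$$
Take $y=\theta/(2J)$ and $n_0=h^2/\theta^2$, and sum over the links. The total probability is at most $2N^2e^{-h^2/(2J^2)}\le\varepsilon$. We work outside this event.

Put $s(t)=\theta\sqrt{t+1}$. Whenever $s(t)\ge h$, all links are classified correctly and, by Assumption 4,
$$s(t)/\phi\le z_i(t)\le\kappa\phi\,s(t)\qquad\text{for all }i\in\mathcal L. \tag{B.2}$$

*The turns occur in order.* Both $s(0)$ and the increments of $s$ are at most $\frac12\le h/J$. Hence $s$ visits every interval $[w,\phi w]$ with $w\ge h$. Choose $t_0$ with $s(t_0)\in[h,\phi h]$. By (B.2), $z_i(t_0)<h_0$, so all counters are zero at $t_0$, whatever happened earlier.

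For $q=1,\dots,J$, define
$$I_q=\{t:\ h_q/(\kappa\phi)\le s(t)\le\phi^2h_q\}.$$
These intervals follow $t_0$ and one another in order, because $h_q/(\kappa\phi)=\phi^3h_{q-1}$. Inequality (B.2) has three consequences after $t_0$:

- No counter reaches $q$ before $I_q$.
- From the start of $I_1$ onward, $z_i(t)\ge\phi^2h_0$, so no counter is reset.
- The interval $I_q$ contains a time with $s(t)\ge\phi h_q$, at which $z_i(t)\ge h_q$ for all $i\in\mathcal L$.

By induction, each counter moves to $q$ exactly once after $t_0$, and it does so during $I_q$.

If $t\in I_q$ and $s(t')\ge\phi^3h_q$, then
$$t'-t=\frac{s(t')^2-s(t)^2}{\theta^2}\ge4h^2(\phi^2-1)\ge\frac{8h^2}{J}\ge8\Delta. \tag{B.3}$$
In particular, consecutive intervals are at least $8\Delta$ steps apart.

*The states follow the program.* Let $S$ be the set of active tokens, and let $i^*=\max\mathcal L\ge2$. Put
$$\omega_q=\sum_{(i,r)\in S}p_q^S(i,r)\,x_0^i.$$
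Then $\omega_0=x_0^{i^*}$, and fairness gives $|\omega_K-x^*|\le\varepsilon/2$.

All states stay in $[-1,1]$. From the end of $I_{i^*-1}$ until its release during $I_{i^*}$, robot $i^*$ holds $\omega_0$ while all other legitimate robots average. By Lemma 1, $\|x_t-\omega_0\mathbf 1\|_\infty\le2\zeta$ at the release. Averaging preserves this bound until $I_{N+1}$.

During $I_{N+q}$, exactly one pulse occurs if $k_q$ is active, and none occurs otherwise. Compare the true trajectory with one that enters this interval at $\omega_{q-1}\mathbf 1$. The updates do not increase the sup-norm distance between them. By (1) and (2), the comparison trajectory leaves the interval with $v$-average $\omega_q$. By Lemma 1, it is within $\zeta$ of $\omega_q\mathbf 1$ after $\Delta$ further steps.

Thus each turn adds at most $\zeta$ to the error. By (B.3), for every $t$ with $s(t)\ge\phi^3h_J$,
$$\tilde x_t\le(K+2)\zeta+\varepsilon/2\le\varepsilon.$$
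Since $J\ge3$, we conclude that
$$\theta^2T_\varepsilon\le\phi^6h_J^2=e^{8+14/J}\kappa^{2J+2}h^2\le e^{13}\kappa^{2J+2}h^2.\qquad∎$$

## Appendix C: Proof of Theorem 2

Suppose, for a contradiction, that $T_\varepsilon(\theta)\le T$ for all $\theta\in[\theta_0,\frac14]$. Note that $\varepsilon\le\varepsilon T\le10^{-5}$. For $a=(a_0,\dots,a_{T-1})\in[0,1]^T$, define its *late anchoring*
$$H(a)=\sum_{t=T_1}^{T-1}a_t.$$
We show that late anchoring is small at margin $\frac14$, that it stays small down to $\theta_0$, and that the robots then cannot recover from an attack.

Let $\bar x_t=(x_t^1+x_t^2)/2$. Put $m_t^i=\frac13$ if robot $i$ trusts robot 3 at time $t$, and $m_t^i=0$ otherwise. On both networks,
$$x_{t+1}^i=\lambda_t^ix_0^i+(1-\lambda_t^i)\big[(1-m_t^i)\bar x_t+m_t^ix_t^3\big]. \tag{C.1}$$

### Deterministic estimates

For $a,b\in[0,1]^T$, define $f(a,b)=c_T$, where
$$c_0=0,\qquad c_{t+1}=\Big(1-\frac{a_t+b_t}2\Big)c_t+\frac{a_t-b_t}2.$$
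Take $x_0=(1,-1)$, so $x^*=0$, and let robot 3 send $\bar x_t$. By (C.1), $\bar x_t$ follows this recursion with $(a,b)=(\lambda^1,\lambda^2)$. Also $\lambda_t^i\le|x_{t+1}^i|+|\bar x_t|$. Hence
$$|f(\lambda^1,\lambda^2)|\le\tilde x_T,\qquad \lambda_t^i\le\tilde x_t+\tilde x_{t+1}. \tag{C.2}$$
Since $T_\varepsilon(\frac14)\le T_1$, it follows that
$$\mathbb P_{1/4}\big[H(\lambda^1)\le2\varepsilon T,\ H(\lambda^2)\le2\varepsilon T\big]\ge1-\varepsilon. \tag{C.3}$$

**Lemma 2 (One robot cannot add anchoring alone).** Let $a\le a'$ entrywise. If $|f(a,b)|,|f(a',b)|\le\varepsilon$ and $H(a),H(b)\le\frac1{20}$, then $H(a')\le H(a)+6\varepsilon$. The same holds in the second argument.

*Proof.* Let $c_t$ be the trajectory for $(a,b)$. For $a''\ge a$, let $c_t+g_t$ be the trajectory for $(a'',b)$. Then $g_0=0$ and
$$g_{t+1}=\Big(1-\frac{a''_t+b_t}2\Big)g_t+\frac{(a''_t-a_t)(1-c_t)}2.$$
As $|c_t|\le1$, we have $g_t\ge0$. Thus $f$ is nondecreasing in its first argument. Moreover, $|c_{t+1}-c_t|\le a_t+b_t$, so $c_t\le\varepsilon+\frac1{10}\le\frac19$ for $T_1\le t\le T$.

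If $H(a')>H(a)+6\varepsilon$, choose $a\le a''\le a'$ with $H(a'')=H(a)+6\varepsilon$. The product of the factors $1-(a''_t+b_t)/2$ over $T_1\le t<T$ is at least $0.9$. Therefore
$$f(a',b)-f(a,b)\ge g_T\ge0.9\cdot6\varepsilon\cdot\tfrac49>2\varepsilon,$$
a contradiction. The last claim follows from $f(b,a)=-f(a,b)$. ∎

**Lemma 3 (Recovery needs late anchoring).** If robot 1 trusts robot 3 at times $T_1$ and $T_1+1$, and $H(\lambda^2)\le\frac1{20}$, then $\tilde x_T>\varepsilon$.

*Proof.* Averaging (C.1) gives
$$\bar x_{t+1}=r_t\bar x_t+\tfrac12\lambda_t^1x_0^1+\tfrac12\lambda_t^2x_0^2+w_tx_t^3,$$
where $0\le r_t\le1-\lambda_t^1/2$ and $w_t\ge(1-\lambda_t^1)m_t^1/2$. Suppose that $\tilde x_T\le\varepsilon$.

First take $x_0=(0,1)$ and $x^3\equiv0$. Then $x^*=\frac12$, so
$$\prod_{t=T_1}^{T-1}r_t\ge\bar x_T-\frac{H(\lambda^2)}2\ge\frac12-\varepsilon-\frac1{40}>\frac49.$$
Hence $r_t>\frac23$ for some $t\in\{T_1,T_1+1\}$. At that time, $\lambda_t^1<\frac23$ and $w_t>\frac1{18}$.

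Now take $x_0=(0,0)$ and $x^3\equiv1$. The coefficients are unchanged, because the rule does not depend on the states. We get $x^*=0$ and $\bar x_T\ge\frac1{18}\cdot\frac49>\varepsilon$, a contradiction. ∎

### Late anchoring stays small

We use the following change of measure. Suppose that two experiments differ only in $n$ independent samples. These are $\mathrm{Bernoulli}(\frac12-\theta)$ under $\mathbb P$ and $\mathrm{Bernoulli}(\frac12-\theta')$ under $\mathbb P'$, where $\theta,\theta'\in[0,\frac14]$ and $|\theta-\theta'|\le1/(3\sqrt n)$. The likelihood ratio has second moment at most $(1+\frac{16}3(\theta-\theta')^2)^n\le2$. By Cauchy–Schwarz, every event $E$ satisfies
$$\mathbb P'[E]^2\le2\,\mathbb P[E]. \tag{C.4}$$

We claim that
$$\mathbb P_{\theta_0}\big[H(\lambda^2)\le\tfrac1{20}\big]\ge0.99. \tag{C.5}$$
On network B, the law of $\lambda^2$ does not depend on $\theta$, so (C.3) proves the claim.

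On network A, we couple all margins. The process $2|\beta_{i3}(t)|$ is the modulus of a biased $\pm1$ walk, and it is a Markov chain [17, Sec. 4.1]. With $p=\frac12+\theta$ and $q=\frac12-\theta$, it moves up from $k\ge1$ with probability
$$\frac{p^{k+1}+q^{k+1}}{p^k+q^k}=\frac12+\theta\,\frac{p^k-q^k}{p^k+q^k}.$$
This probability increases with $\theta$. From zero, the chain always moves up.

Drive the chains for all $\theta$ with the same uniform variables, using independent sequences for the two robots and one common seed. The chains have equal parity, so they cannot cross without meeting. From a common state, they move in the order of their margins. Thus $|\beta_{i3}(t)|$ is pathwise nondecreasing in $\theta$.

Choose a grid $\frac14=\vartheta_0>\dots>\vartheta_M=\theta_0$ with spacing at most $1/(3\sqrt T)$ and $M\le2\sqrt T$. Let $a^k$ and $b^k$ be the schedules of robots 1 and 2 at margin $\vartheta_k$ under this coupling. Because the rule is monotone, $a^k\le a^{k+1}$ and $b^k\le b^{k+1}$.

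By (C.2), $\mathbb P[|f(a^k,b^k)|>\varepsilon]\le\varepsilon$. The law of $(a^{k+1},b^k)$ is obtained by changing the parameter of robot 1's $T$ samples only. So (C.4) gives
$$\mathbb P\big[|f(a^{k+1},b^k)|>\varepsilon\big]\le\sqrt{2\varepsilon}.$$
Discard all these events, together with the exceptional event in (C.3). Their total probability is at most
$$(M+2)\varepsilon+M\sqrt{2\varepsilon}\le4\varepsilon T+2\sqrt{2\varepsilon T}<0.01.$$
On the remaining event, apply Lemma 2 along the chain
$$(a^0,b^0),\ (a^1,b^0),\ (a^1,b^1),\ \dots,\ (a^M,b^M).$$
Induction gives $H(a^k),H(b^k)\le2\varepsilon T+6k\varepsilon\le14\varepsilon T\le\frac1{20}$. This proves (C.5).

### The contradiction

Let $E$ be the event that robot 1 trusts robot 3 at both $T_1$ and $T_1+1$. It depends on $T_1+2$ samples, and it has probability at least $\frac14$ when these are fair coins. By (C.4), $\mathbb P_{\theta_0}[E]\ge\frac1{32}$. Lemma 3 and (C.5) now give
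$$\mathbb P_{\theta_0}[\tilde x_T>\varepsilon]\ge\tfrac1{32}-0.01>\varepsilon.$$
This contradicts $T_\varepsilon(\theta_0)\le T$. ∎

## Appendix D: Proofs of Propositions 4 and 5

*Proof of Proposition 4.* Use the complete graph on three robots, with robots 1 and 2 legitimate and $\alpha_{12}\equiv\alpha_{21}\equiv1$. In the first instance, robot 3 is legitimate and all other observations are $\mathrm{Bernoulli}(\frac12+\theta)$. In the second, robot 3 is malicious and observations about it are $\mathrm{Bernoulli}(\frac12-\theta)$. It simulates its behavior from the first instance.

With initial states $(-1,-1,1)$, the nominal values are $-\frac13$ and $-1$. If both settling times are at most $T$, the test $x_T^1>-\frac23$ distinguishes the instances with both error probabilities at most $\varepsilon$.

The experiments differ in $2T$ samples, so their Kullback–Leibler divergence is at most $2T\cdot\frac{16}3(2\theta)^2\le43T\theta^2$. The Bretagnolle–Huber inequality states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ [18, Ch. 2]. Hence $2\varepsilon\ge\frac12e^{-43T\theta^2}$. ∎

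*Proof of Proposition 5.* There are finitely many nominal matrices on at most $N$ robots. They therefore mix at a common geometric rate, and $\sum_{t\ge0}\|W^t-\mathbf 1v^\top\|_\infty\le G$ for some $G=G(N)\ge1$. Set
$$T_0=\lceil\varepsilon^{-1/2}\ln(1/\varepsilon)\rceil,\qquad \lambda=\varepsilon/(2G).$$
Use $\lambda_t^i=1$ for $t<T_0$ and $\lambda_t^i=\lambda$ afterward. By (B.1), with probability at least $1-\varepsilon$, all links are classified correctly from time $T_c=\lceil\ln(2N^2/\varepsilon)/(2\theta^2)\rceil$ onward. We work on this event.

If $T_c\le T_0$, then
$$x_{T_0+s}=(1-\lambda)^sW^sx_0+\lambda\sum_{t<s}(1-\lambda)^tW^tx_0.$$
The deviation is at most $\|W^s-\mathbf 1v^\top\|_\infty+\varepsilon/2$, so $T_\varepsilon\le T_0+O_N(\ln(1/\varepsilon))$.

If $T_c>T_0$, then $\theta^2\le\ln(2N^2/\varepsilon)/(2T_0)$. After $T_c$, the state contracts by the factor $1-\lambda$ toward $\lambda\sum_{t\ge0}(1-\lambda)^tW^tx_0$. This point is within $\varepsilon/2$ of $x^*\mathbf 1$. Hence $T_\varepsilon\le T_c+\lceil\lambda^{-1}\ln(4/\varepsilon)\rceil$.

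In both cases, $\theta^2T_\varepsilon=O_N(\varepsilon^{-1/2}\ln(1/\varepsilon))$. ∎
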